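# A Short Proof of the Cycling Property for the Clutter of Odd st-Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdi and Guenin proved that the clutter of odd $st$-walks of a signed graph is cycling exactly when it has neither the odd circuits of $K_5$ nor the lines of the Fano plane as a minor. Their complete proof appears in a 66-page paper. We give a short, self-contained proof of the same theorem. Most of the case analysis is replaced by one sweep through an acyclic digraph in the double cover of the signed graph.

## 1 Introduction

A *clutter* $\mathcal C$ is a family of subsets of a finite set $E$, none containing another. A *cover* is a set that meets every member. *Deleting* $e\in E$ discards the members containing $e$. *Contracting* $e$ removes it from all members and keeps the minimal sets. These operations produce the *minors* of $\mathcal C$. The clutter is *binary* if each member meets each minimal cover in an odd number of elements.

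For $w\in\mathbb Z_+^E$, consider the dual linear programs

$$(P)\quad \min\{w^\top x:\ x(C)\ge 1\ \ (C\in\mathcal C),\ x\ge 0\},$$

$$(D)\quad \max\Big\{\sum_{C\in \mathcal C} y_C:\ \sum_{C\ni e}y_C\le w_e\ \ (e\in E),\ y\ge0\Big\}.$$

The clutter is *ideal* if $(P)$ has an integral optimum for every $w$. Call $w$ *eulerian* if the weights of all minimal covers have the same parity. A binary clutter is *cycling* if both programs have integral optima for every eulerian $w$.

Let $\mathcal O_5$ be the clutter of odd circuits of $K_5$, and $b(\mathcal O_5)$ the clutter of its minimal covers. Let $\mathcal L_7$ consist of the lines of the Fano plane, and $\mathcal P_{10}$ of the minimal postman sets of the Petersen graph.

**Conjecture 1 (Cycling Conjecture; Seymour [10], in the form given in [8])** *The cycling binary clutters are those with no $\mathcal O_5$, $b(\mathcal O_5)$, $\mathcal L_7$ or $\mathcal P_{10}$ minor.*

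A *signed graph* $(G,\Sigma)$ is a graph, possibly with loops and parallel edges, together with a set $\Sigma\subseteq E(G)$. An edge set is *odd* or *even* according to the parity of its intersection with $\Sigma$. Fix vertices $s,t$, possibly equal, and allow paths with a single vertex. An *odd $st$-walk* is an odd $st$-path, or an even $st$-path together with an odd circuit having at most one vertex on it. We reprove the following case of the conjecture.

**Theorem 2 (Abdi and Guenin [1, 2])** *The clutter of odd $st$-walks of a signed graph is cycling exactly when neither $\mathcal O_5$ nor $\mathcal L_7$ is a minor of it.*

The theorem was announced in [1]. The only complete proof we know is in [2], which treats non-bipartite, non-simple bipartite, simple bipartite and cut "$\Omega$-systems" separately. Theorem 2 implies Guenin's idealness theorems [4, 5], and its case $s=t$ is the theorem of Geelen and Guenin [3]. None of these results is used here.

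Several ingredients come from earlier work, and we prove all of them.

- The extremal counterexample, its packing and mates, and the acyclic orientation come from [3, 2]. So does the idea of discarding a subpath that has no mate of its own.
- Lemma 9 is a variant of the counting argument behind the mate proposition of [2].
- Lemma 10 is the usual way of connecting two mates [4, 7, 3].
- The induction in Lemma 12 is Schrijver's [7].

The savings come from three places. The sweep of Lemma 13 stops with a path that, by counting, some other path must avoid, and this supplies the disjoint paths needed for a minor. Mates that are $st$-cuts are controlled through a single reachability set. Finally, the double cover removes the need to ask whether a union of paths contains an odd circuit.

## 2 Restating Theorem 2

A *cycle* is an edge set in which all degrees are even. A *join* is an odd edge set whose vertices of odd degree form $\{s\}\triangle\{t\}$. The minimal joins are the odd $st$-walks. Disjointness of joins refers to edges, whereas paths *meet* or *avoid* sets of vertices. We write $P[u,v]$ for a subpath of $P$.

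A *signature* is a set $\Sigma\triangle\delta(U)$ with $s,t\notin U$. A *barrier* is a signature or an $st$-cut. Each barrier meets each join in an odd number of edges, and the symmetric difference of three barriers is a barrier.

Every cover $B$ contains a barrier [5]. Indeed, if $B$ contains no $st$-cut, then $G- B$ has an $st$-path. That path is even and $G- B$ has no odd circuit, so some signature lies in $B$.

*Minors* of a signed graph arise by deletion, by replacing $\Sigma$ with a signature (*resigning*), and by contracting even edges. They give minors of the clutter. When $s=t$, the position of this vertex is immaterial and may be changed.

Let $\widetilde{K_5}$ be $K_5$ with all edges odd and $s=t$. An *odd digon* is a pair of parallel edges of different signs. Let $F_7$ have vertices $s=v_0,v_1,v_2,v_3=t$, an odd digon between $v_{i-1}$ and $v_i$ for $i=1,2,3$, and an even edge $st$. The clutters of these two signed graphs are $\mathcal O_5$ and $\mathcal L_7$.

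Call $(G,\Sigma)$ *$k$-eulerian* if every barrier has size at least $k$ and congruent to $k$ modulo $2$.

**Theorem 3** *A $k$-eulerian signed graph with no $\widetilde{K_5}$ or $F_7$ minor has $k$ disjoint joins.*

*Proof of Theorem 2 from Theorem 3.* A cycling clutter is ideal, since $2w$ is always eulerian, and idealness passes to minors [9]. The all-$\frac13$ vector shows that $\mathcal O_5$ and $\mathcal L_7$ are not ideal. This proves necessity.

For sufficiency, let $w$ be eulerian and let $k$ be the least weight of a cover. Replace each edge $e$ by $w_e$ parallel edges of the same sign. This creates no $\widetilde{K_5}$ or $F_7$ minor. Then delete the edges that lie in no minimal cover. All minimal covers now have size at least $k$ and congruent to $k$. It remains to show that all barriers have the same size parity, for then Theorem 3 gives an integral solution of $(D)$ of value $k$.

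We use a standard matroid argument (cf. [6]). The symmetric differences of two barriers form a binary vector space, spanned by its minimal nonempty members. Let $Z$ be such a member, and choose a minimal cover $B$ meeting $Z$ with $B-Z$ minimal. The barrier $B\triangle Z$ contains a minimal cover $B'$. It meets $Z$, since it is not a proper subset of $B$, and so $B'-Z=B-Z$. Hence $\emptyset\ne B\triangle B'\subseteq Z$. Thus $Z=B\triangle B'$, which has even size. □

## 3 Setting Up the Proof of Theorem 3

Suppose the theorem fails. Choose a counterexample with $k$ minimum and, subject to that, with $|V(G)|$ minimum. A *mate* of a join $L$ is a barrier $B$ with $|B-L|\le k-3$.

**Lemma 4** *There are no $k-1$ disjoint joins, and every join has a mate.*

*Proof.* Deleting a join changes the size parity of every barrier. After deleting $k-1$ disjoint joins, all barriers would have odd size. They would be nonempty, so a $k$th join would remain.

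In particular, $G- L$ has no $k-1$ disjoint joins. By the choice of $k$ it is not $(k-1)$-eulerian, so it has a barrier of size at most $k-3$. □

Pick a non-loop edge $\Omega=sx$. If $s=t$, first move $s$ to an end of a non-loop edge; a graph with only loops is not a counterexample. The set $\{\Omega\}$ is not a join, as its mate would be too small. So we can resign and contract $\Omega$. The result is $k$-eulerian and has fewer vertices, so it has $k$ disjoint joins. Each is a join of $G$ after possibly adding $\Omega$.

Hence adding enough pairs of parallel copies of $\Omega$ produces $k$ disjoint joins. Add pairs for as long as the graph remains a counterexample. One further pair gives $k$ disjoint joins, and by Lemma 4 three different joins use $\Omega$ and its two new copies.

We obtain an *$\Omega$-packing*: joins $L_1,\dots,L_k$ of $G$ such that $\Omega$ lies in exactly $L_1,L_2,L_3$ and every other edge lies in at most one of them. After discarding edges, we have edge-disjoint unions

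$$L_i=\{\Omega\}\cup P_i\cup C_i\quad(i\le3),\qquad L_j=P_j\cup C_j\quad(j\ge4).$$

Here $P_1,P_2,P_3$ are $xt$-paths, $P_4,\dots,P_k$ are $st$-paths, and each of $C_1,\dots,C_k$ is empty or an odd circuit.

Edges in no $L_i$ are *neutral*. Every barrier contains an even number of them, so they form a cycle. Put $K=E(G)-(L_4\cup\dots\cup L_k)$. Form the digraph $\vec G$ by directing $P_4,\dots,P_k$ towards $s$, omitting $\Omega$, and allowing every other edge in both directions.

**Lemma 5** *$\vec G$ has an $st$-dipath. If $L\subseteq K$ is a join and $K-L$ contains an odd circuit, then every $st$-dipath of $\vec G$ uses an edge of $L$.*

*Proof.* Without an $st$-dipath, some $st$-cut would consist of one edge from each of $P_4,\dots,P_k$ and possibly $\Omega$. Such a cut is too small.

A mate of $L$ has an edge in each of $L_4,\dots,L_k$, and hence no other edge outside $L$. It misses an odd circuit, so it is an $st$-cut. Each of $P_4,\dots,P_k$ crosses this cut exactly once. Thus only edges of $L$ lead out of the shore of $s$ in $\vec G$. □

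Section 4 shows that $C_1,C_2,C_3$ are empty. Sections 5 and 6 deal with that remaining case.

## 4 The Non-Simple Case

**Proposition 6** *$C_1=C_2=C_3=\emptyset$.*

*Proof.* Suppose $C_3\neq\emptyset$. If $C_1=C_2=\emptyset$, follow an $st$-dipath to its first vertex on $P_1\cup P_2$, say on $P_1$, and continue along $P_1$. This uses no edge of $L_2$, contrary to Lemma 5. So we may assume $C_2\ne\emptyset$.

In the same way, we can name $P_2,P_3$ as $P,P'$ so that some $st$-dipath uses no edge of $P'$. For the rest of this proof, delete the edges of $P'$ from $\vec G$.

A *triple* consists of three disjoint subsets of $K-P'-\{\Omega\}$, where two are odd cycles and the third is an odd cycle or forms a join with $\Omega$. As $P'\cup\{\Omega\}$ is even, each member $A$ of a triple gives a join $A\cup P'\cup\{\Omega\}$ or $A\cup\{\Omega\}$ to which Lemma 5 applies. Therefore:

$$\text{every $st$-dipath uses an edge of each member of each triple.}\tag{1}$$

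Let $A_1,A_2,A_3$ be the triple formed by $C_2$, $C_3$ and $C_1$, with $P_1$ in place of $C_1$ if $C_1=\emptyset$. Let $A_0$ be the vertex $s$ and let $A_4=P$. Write $i\to j$ if some dipath, possibly trivial, runs from $A_i$ to $A_j$ and uses no edge of $A_1\cup\dots\cup A_4$. By (1), we can renumber the triple so that
$$0\to1\to2\to3\to4,\qquad\text{and } i\not\to j \text{ whenever } j\ge i+2 .$$

Let $\rho_i$ be a shortest dipath showing $i\to i+1$, and let $a_{i+1}$ be its last vertex. The absence of shortcuts has these consequences.

- The $\rho_i$ are pairwise vertex-disjoint.
- $A_i$ avoids $A_j$ when $j\ge i+2$.
- $\rho_i$ meets $A_i$ only in its first vertex, meets $A_{i+1}$ only in its last, and avoids every other $A_j$.

In particular $a_i\notin A_{i+1}$. If $P_1$ belongs to the triple, then it is $A_3$, since its ends lie on $P$.

Put $E_4=P$. For $i=3,2,1$, define $E_i\subseteq A_i$ through $a_i$, and a circuit $\Gamma_i$, as follows. If $A_i$ has at most one vertex on $E_{i+1}$, put $E_i=\Gamma_i=A_i$; this is an odd circuit. Otherwise let $E_i$ be the subpath of $A_i$ through $a_i$ that has just its two ends on $E_{i+1}$. Let $\beta_i$ be the path in $E_{i+1}$ between those ends, chosen to avoid $E_{i+2}\cup\rho_{i+1}$ when $i<3$, and put $\Gamma_i=E_i\cup\beta_i$.

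Suppose some $\Gamma_i$ is even. Replace $A_i$ by $A_i\triangle\Gamma_i$ and, if $i<3$, replace $A_{i+1}$ by $A_{i+1}\triangle\Gamma_i$. This gives another triple. We can travel from $s$ to $a_i$, along $E_i$ to one of its ends, and on to $t$ through $E_{i+1}-\beta_i$ and the later $\rho_j$ and $E_j$. This route uses no edge of $A_i\triangle\Gamma_i$, contrary to (1).

So $\Gamma_1,\Gamma_2,\Gamma_3$ are odd. Keep only $\Omega$, the $E_i$ and the $\rho_i$. The paths $P$, $\rho_i$ and $\beta_i$ form a forest with four components, and $s,t$ lie in different components. Resign and contract this forest. Then $E_1,E_2,E_3$ become three odd circuits in series from $s$ to $t$, and $\Omega$ becomes an even edge $st$. This gives an $F_7$ minor, a contradiction. □

## 5 Preliminaries for the Simple Case

### 5.1 Choosing the packing

Let $N$ be the set of vertices joined to $s$ by neutral paths.

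**Lemma 7** *We may choose $L_4,\dots,L_k$ so that* (a) *$N$ meets $P_1\cup P_2\cup P_3$, or* (b) *$N$ meets some $C_j$.*

*Proof.* Choose $L_4,\dots,L_k$ and a dipath $\rho$ of $\vec G$ from $N$ to $P_1\cup P_2\cup P_3$ so that $\rho$ is as short as possible. If neither (a) nor (b) holds, the first edge $e$ of $\rho$ lies on some $P_j$ with $j\ge4$. Let $v$ be the last vertex of $P_j$ in $N$, so that $e\in P_j[s,v]$. As the neutral edges form a cycle, they contain edge-disjoint $sv$-paths $Q_1,Q_2$. Put $Q_i'=Q_i\cup P_j[v,t]$.

Suppose some $Q_i'$ or $Q'_i\cup C_j$ is odd, and use it in place of $L_j$. Then $P_j[s,v]$ becomes neutral. Since $\rho$ used no edge of $Q_i$, the dipath $\rho-e$ contradicts our choice.

Hence $C_j=\emptyset$, the path $P_j$ is odd, and both $Q_i'$ are even. So $Q_2\cup P_j[s,v]$ is an odd closed trail through $s$. Take an odd circuit $C$ in it and replace $L_j$ by $Q_1'\cup C$. The rest of the trail is neutral, so (b) holds. □

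Fix such a packing, and fix one of the cases (a), (b) that holds. For $j\ge4$, the *core* of $L_j$ is $C_j$ if this is nonempty, and $P_j$ otherwise. Every signature has an odd number of edges in each core. Let $b$ be the number of cores that are circuits.

### 5.2 The double cover

The *double cover* $\widetilde G$ has two vertices $v^0,v^1$ over each $v\in V(G)$. They are *mirrors* of each other, and a bar denotes the mirror image. An even edge $uv$ lifts to $u^0v^0$ and $u^1v^1$, and an odd one to $u^0v^1$ and $u^1v^0$. In $\widetilde G$ we write $s,t$ for $s^0,t^0$, and $x$ for the vertex such that $\Omega$ lifts to $\bar sx$.

A *potential* is a map $p:V(\widetilde G)\to\{0,1\}$ with $p(\bar u)=1-p(u)$ and $p(s)=p(t)=0$. Let $B(p)$ be the set of edges along whose lifts $p$ changes. These sets are exactly the signatures.

We find minors as follows. Let $V_1,\dots,V_n$ be disjoint connected vertex sets of $\widetilde G$ whose union contains $s,t$ and no mirror pair. Resign by a potential that vanishes on the union, and contract the image of each $V_i$. Edges from $V_i$ to $V_j$ become even, and edges from $V_i$ to $\overline{V_j}$ become odd.

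Lift $P_1,P_2,P_3$ to $xt$-dipaths, and lift the $b$ even paths among $P_4,\dots,P_k$ to $st$-dipaths. From their union, remove directed circuits until none is left, and call the removed edges neutral too. Let $D$ be the resulting acyclic digraph. We identify its arcs with the corresponding edges of $G$. Counting degrees gives:

$$\begin{gathered}\text{for any $xv$-dipath $Q$ of $D$, the arcs of $D-Q$ split into dipaths to $t$,}\\ \text{two from $x$, one from $v$ and $b$ from $s$.}\end{gathered}\tag{2}$$

From now on all dipaths are in $D$. Let $D_x$ be the part of $D$ reachable from $x$.

A set $F$ of arcs of $D_x$ is *good* if there is a potential $p$ such that $B(p)$ has exactly one edge in each core and all its other edges in $F\cup\{\Omega\}$. We call $p$ a *witness* for $F$. Otherwise $F$ is *bad*. The empty set is bad, since signatures have at least $k$ edges.

A *move* in $G$ is a step of one of two kinds:

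- along a neutral edge or an edge of a core circuit, in either direction;
- backwards along an edge of a core path, or along an arc of $D$ that is not in $D_x$.

Let $U\subseteq V(G)$ be the set reachable from $s$ by moves, and let $W_0$ be the set of vertices of $D_x$ over $U$. No neutral edge or core circuit crosses $\delta(U)$, and each core path meets $U$ in an initial subpath.

**Lemma 8** *$W_0\ne\emptyset$. If $Q$ is an $xt$-dipath and $D-Q$ has a dipath from $x$ to $W_0$, then $Q$ is good.*

*Proof.* If $W_0=\emptyset$, then $\delta(U)$ is an $st$-cut that no core path or arc of $D$ enters. By (2) it has only $k-2$ edges, which is impossible.

If a mate of the join $Q\cup\{\Omega\}$ is a signature, then $Q$ is good. Suppose instead that it is a cut $\delta(U')$ with $s\in U'$. The core paths and the $b$ dipaths from $s$ in (2) are $k-3$ edge-disjoint $st$-trails. Each crosses the cut once, and no other edge outside $Q\cup\{\Omega\}$ crosses it. So no move leaves $U'$, which gives $U\subseteq U'$. Also no arc of $D-Q$ enters $U'$, so the dipath from $x$ to $W_0$ gives $x\in U'$. But then the two $xt$-dipaths in (2) cross the cut as well, a contradiction. □

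In case (a), walk from $s$ along neutral edges to some $P_i$ with $i\le3$, and then back along $P_i$ towards $x$. Stop on first reaching the image of a vertex $w$ of $D_x$. Every step is a move, so $w\in W_0$. We call this walk the *initial anchor* of $w$. Its lift from $s$ meets $D_x$ at most in its last vertex, and every witness vanishes on it. So this lift ends at $w$ whenever some witness vanishes at $w$.

### 5.3 Fans

Let $F$ be bad. Dipaths $f_1,\dots,f_m$ of $D_x$ form a *fan over $F$* if each $F\cup f_i$ has a witness $p_i$ that vanishes on every $f_j$ with $j\neq i$.

**Lemma 9** *A fan has at most $b+2$ members, and at most $b+1$ in case* (b).

*Proof.* Let $Z_\ell$ be the set of vertices of $G$ over which $p_1,\dots,p_\ell$ do not all agree. For $3\le \ell\le m$, consider the potential
$$q=\operatorname{median}\big(\min_{i<\ell}p_i,\ p_\ell,\ \max_{i<\ell}p_i\big).$$
It vanishes on every $f_i$, and $B(q)\subseteq\bigcup_i B(p_i)$. As $F$ is bad, some core has more than one edge in $B(q)$.

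This core is not contained in $Z_{\ell-1}$, because $q=p_\ell$ over that set. Suppose it is a path, or a circuit with a vertex outside $Z_\ell$. Lift it from $s$, or from a vertex where $p_1,\dots,p_\ell$ all vanish. Each of these potentials is nondecreasing along the lift. Then so is $q$, a contradiction.

Thus for each $\ell\ge3$ some core circuit lies in $Z_\ell$ but not in $Z_{\ell-1}$. So $Z_m$ contains at least $m-2$ core circuits. Finally $N$ is disjoint from $Z_m$, so in case (b) some core circuit is not among them. □

**Lemma 10** *In a fan, for $i\ne j$, there is a path of $\widetilde G$ from $f_i$ to $\overline{f_j}$ on which $p_i=1$ and $p_j=0$.*

*Proof.* Let $Z$ be the set of vertices reached from $f_i$ by paths on which $p_i=1$ and $p_j=0$. Suppose $Z$ avoids $\overline{f_j}$. Let $q$ equal $p_j$ on $Z\cup\bar Z$ and $p_i$ elsewhere. Then $q$ vanishes on $f_i$ and $f_j$, and $B(q)\subseteq B(p_i)\cup B(p_j)$. Each core has an odd number of edges in $B(q)$, and at most two. So $q$ is a witness for $F$, a contradiction. □

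Write $f^\circ$ for the set of interior vertices of a path $f$. Given a fan, a vertex of $\widetilde G$ is *null* if all $p_i$ vanish on it and it lies in no $f_i^\circ$. A *frame* for the fan is a pair of disjoint connected sets $X,Y$ of null vertices such that $X$ contains $x$ and the first vertices of the $f_i$, and $Y$ contains $t$ and their last vertices.

**Lemma 11** *Let $X,Y$ be a frame for a fan of two dipaths with disjoint interiors. There cannot be both a null path from $s$ to $X$ avoiding $Y$ and a null path from $s$ to $Y$ avoiding $X$.*

*Proof.* Two such paths give a connected null set $S\ni s$ that is disjoint from $X$ and $Y$ and adjacent to both. Let $\kappa$ be the path of Lemma 10 from $f_1$ to $\overline{f_2}$, and put $M=f_1^\circ\cup\kappa\cup\overline{f_2^\circ}$. This set is connected. It has no mirror pair, because $p_2=0$ on $f_1^\circ\cup\kappa$, $p_1=1$ on $\kappa\cup\overline{f_2^\circ}$, and $f_1^\circ\cap f_2^\circ=\emptyset$. Neither $M$ nor $\bar M$ has a null vertex.

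Now $X$ is adjacent to $S$ and, by $\Omega$, to $\bar S$. Each of $X,Y$ is adjacent to $M$ and to $\bar M$, and $S$ is adjacent to $Y$. Contracting $S,X,M,Y$ gives an $F_7$ minor. □

**Lemma 12** *A fan of three dipaths with disjoint interiors has no frame $X,Y$ with $s\in Y$.*

*Proof.* Suppose it does. Let $V_i$ consist of $f_i^\circ$ and all vertices where $p_i$ alone equals $1$. The sets $X,Y,V_1,V_2,V_3$ are disjoint. Their union has no mirror pair, since at least two of the $p_i$ vanish at each of its vertices. Contract $X$, $Y$ and each component of each $V_i$. Let $S_i$ be the set of vertices arising from $V_i$, and let the *root* $r_i\in S_i$ be the one containing $f_i^\circ$.

Now $s=t$, the edge $\Omega$ is an odd edge $XY$, and each root has even edges to $X$ and $Y$. The path of Lemma 10 lies in $V_i\cup\overline{V_j}$. It yields an $r_ir_j$-path $P_{ij}$ of odd edges that alternates between $S_i$ and $S_j$.

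We show, by induction on the number of vertices, that $P_{12}\cup P_{23}\cup P_{31}$ reduces to a triangle of odd edges on the roots, without resigning at a root. Discard everything outside these paths. If a vertex lies on only one of them, resign at it and contract its two edges. This merges two vertices of one class, and induction applies.

Otherwise each $P_{ij}$ spans $S_i\cup S_j$, so $|S_1|=|S_2|=|S_3|$. If this size is $1$, we are done. If not, take as new roots the neighbours of $r_1$ on $P_{12}$, of $r_2$ on $P_{23}$, and of $r_3$ on $P_{31}$. Apply induction with the old roots removed. Then resign at all three new roots and contract the three edges joining them to the old ones.

Finally, resigning across the cut around $\{X,Y\}$ turns the triangle, $X$ and $Y$ into $\widetilde{K_5}$, a contradiction. □

## 6 The Simple Case

### 6.1 The sweep

A *branch vertex* is $t$ or a vertex of $D_x$ with out-degree at least two. Thus $x$ is a branch vertex, and all non-branch vertices of $D_x$ have in-degree and out-degree one in $D$. A *segment* is a nontrivial dipath between branch vertices with no branch vertex in its interior.

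A union of segments with distinct first vertices is *thin*. If $F$ is thin, every vertex of $D$ that is not interior to a segment of $F$ has a dipath to $t$ in $D-F$. Hence:

$$\text{a witness for a thin set $F$ vanishes on $D$, except inside segments of $F$.}\tag{3}$$

Given $W\subseteq W_0$, a set $F$ of arcs of $D_x$ *blocks* if $D-F$ has no dipath from $x$ to $W$. It is *free* if it is bad and does not block. Subsets of free sets are free. Fix a topological order of $D$.

**Lemma 13** *There are a set $W\subseteq W_0$, a branch vertex $z\neq t$ and a thin set $F$ with the following properties, where $Y$ is the set of branch vertices after $z$.*

1. *All segments of $F$ start in $Y$.*
2. *$F\cup Q$ is not free for any dipath $Q$ from $x$ to $Y$.*
3. *$F\cup f$ is not free for any segment $f$ leaving $z$.*
4. *$F\cup R$ is free for some $xz$-dipath $R$.*
5. *In case* (a), *$W=\{w\}$, where $w$ has the initial anchor. In case* (b), *either $W=\{w\}$ and $w$ has a late anchor, or $W=W_0$ and no vertex of $W_0$ has one.*

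*Here a late anchor of $w$ is an $sw$-dipath of $D-F$ whose first vertex in $D_x$ lies in $Y-\{t\}$.*

*Proof.* Start with $Y=\{t\}$ and $F=\emptyset$. Take $W=\{w\}$ in case (a) and $W=W_0$ in case (b). We maintain properties 1 and 2 and keep $F$ thin and free. At the start this holds by Lemma 8.

Since $F$ is free, property 2 gives $x\notin Y$. Let $z$ be the last branch vertex outside $Y$. All segments leaving $z$ end in $Y$. Proceed as follows.

- If $F\cup f$ is free for a segment $f$ leaving $z$, add $f$ to $F$ and $z$ to $Y$. Property 2 persists, since every $xz$-dipath extends along $f$ to the old set $Y$.
- Otherwise, if $F\cup R$ is free for no $xz$-dipath $R$, add $z$ to $Y$.
- Otherwise stop. Properties 3 and 4 now hold.

In case (b), we make one more check each time a vertex $z$ is added, until the check first succeeds. If some $w\in W_0$ has a late anchor whose first vertex in $D_x$ is $z$, replace $W$ by $\{w\}$. Then $F$ stays free, since $w$ is reachable from $x$ through $z$ in $D-F$. Sets that were not free remain so. Segments added afterwards start before $z$, so they do not affect the anchor. This gives property 5. □

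Fix $W,z,F,Y,R$ as in the lemma, and fix two segments $f_1,f_2$ leaving $z$. Let $\hat Y$ be the set of vertices reachable from $Y$ in $D-F$. Each of them has a dipath to $t$ in $D-F$, so $\hat Y$ is connected.

**Lemma 14** *Some dipath $P$ to $t$ avoids $R$, where either $b\ge1$ and $P$ starts at $s$, or we are in case* (a) *and $P$ starts at $w$.*

*Proof.* Take a dipath $Q$ from $x$ to $W$ in $D-F-R$, and split $D-Q$ into $b+3$ dipaths as in (2). From each one that meets $R$, take the subpath from its last vertex on $R$ to its first vertex in $Y$.

Let $J$ be such a subpath. By property 2, $F\cup R\cup J$ is not free. It does not block, because $Q$ survives, so it is good. Every other such subpath extends to $t$ in $D-F-R-J$, so a witness for $F\cup R\cup J$ vanishes on it.

These subpaths therefore form a fan over $F\cup R$. By Lemma 9, at least one of the $b+3$ dipaths avoids $R$, and at least two do in case (b). Those starting at $x$ meet $R$, so the lemma follows. □

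Let $h$ be the first vertex of $P$ in $D_x$. In the first alternative of Lemma 14, $h$ is a branch vertex, and we put $P_0=P[s,h]$. Otherwise $h=w$, and we let $P_0$ be the lift from $s$ of the initial anchor. Every witness vanishes on $P_0$.

**Lemma 15** *If neither $F\cup f_1$ nor $F\cup f_2$ blocks, then $P_0$ ends at $h$, and $h\in\hat Y$.*

*Proof.* By property 3 and (3), $f_1,f_2$ form a fan over $F$ with frame $V(R),\hat Y$. The vertex $h$ is not interior to a segment of $F\cup f_1\cup f_2$: either it is a branch vertex, or $W=\{h\}$ and neither set blocks. So $h$ is null, and $P_0$ is a null path ending at $h$.

Suppose $h\notin\hat Y$. Any $xh$-dipath is then null and avoids $\hat Y$. The part of $P$ from $h$ to its first vertex in $Y$ avoids $R$, hence avoids $z$, and so is null. Together with $P_0$, these two dipaths contradict Lemma 11. □

### 6.2 A third path

Let $c$ be the last vertex outside $Y$ that lies on every dipath from $x$ to $Y$. Three arc-disjoint dipaths pass through $c$, so it is a branch vertex with out-degree at least three. It lies on $R\cup f_1$, and hence on $R$. Put $F^+=F\cup R[x,c]$, which is free.

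**Lemma 16** *There are an $xz$-dipath $X$ in $D-F^+$ and a dipath $f_3$ from $c$ to $Y$ such that $V(X),\hat Y,f_1^\circ,f_2^\circ,f_3^\circ$ are pairwise disjoint. The $f_i$ are arc-disjoint, and each $F^+\cup f_i$ is thin and not free.*

*Proof.* If $c=z$, let $f_3$ be a third segment leaving $z$. Otherwise regard $Y$ as one vertex. By the choice of $c$, no vertex other than $c$ meets all dipaths from $c$ to $\{z,Y\}$. Menger's theorem gives a $cz$-dipath and a dipath $f_3$ from $c$ to $Y$ that share only $c$.

By (2), $D-R$ has an $xt$-dipath. It passes through $c$, and its part up to $c$ completes $X$. The last assertion follows from properties 1, 2 and 3. □

Suppose no $F^+\cup f_i$ blocks. Then $f_1,f_2,f_3$ form a fan over $F^+$, by (3). By Lemma 15, $V(X)$ and $\hat Y\cup V(P_0)$ are a frame for it. This contradicts Lemma 12.

So $F^+\cup g$ blocks for some $g\in\{f_1,f_2,f_3\}$. Call the other two dipaths $f$ and $f'$, with $f\in\{f_1,f_2\}$. Define three vertex sets:

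- $A$ is the set reachable from $x$ in $D-F^+-g$;
- $Y'\subseteq \hat Y$ is the set reachable in $D-F$ from the last vertices of $f$ and $f'$;
- $\Theta=V(X\cup f\cup f')\cup Y'$.

Then $\Theta\subseteq A$ and $A\cap W=\emptyset$.

A dipath from $x$ to $W$ in $D-F^+$ leaves $A$ for the last time by an arc of $g$. Replace its part before that arc by the initial part of $g$, and stop at the first vertex $w$ in $W$. The resulting dipath $Q$ starts on $X$ and has no other vertex in $\Theta$.

Hence $F^+\cup f\cup f'$ does not block. So $f,f'$ form a fan over $F^+$, with witnesses $p,p'$ and frame $V(X),Y'$. From now on, "null" refers to this fan. By (3), $Q$ is null.

**Lemma 17** *No null path from $s$ to $w$ avoids $\Theta$.*

*Proof.* Such a path, followed by $Q$ backwards, leads from $s$ to $X$ avoiding $Y'$. If $g\in\{f_1,f_2\}$, then $w\in g^\circ\cup\hat Y$, so a $wt$-dipath of $D-F$ is null and avoids $X$. If $g=f_3$, then Lemma 15 applies, and $P_0$ extends through $\hat Y$ to $t$. In both cases there is a null path from $s$ to $Y'$ avoiding $X$, contrary to Lemma 11. □

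An anchor of $w$ would give such a path. This is immediate for the lift of the initial anchor. The part of a late anchor in $D_x$ lies in $\hat Y$ and uses no arc of $F^+\cup g$. So a late anchor is null, and it avoids $A$ because $w\notin A$.

By property 5, we are therefore in case (b), $W=W_0$, and no vertex of $W_0$ has a late anchor. In particular, no vertex of $A$ lies over $U$, and so $x,t\notin U$.

### 6.3 Finding $F_7$

Put $B=B(p)$ and $B'=B(p')$. In this subsection, parities are measured by the signature $B$. We find two odd digons inside $U$ and a third outside it.

Let $S$ and $T$ be the components of $G[U]-B-B'$ containing $s$ and the image of $w$, respectively. They are distinct by Lemma 17, and $p=p'$ over both.

**Lemma 18** *There is a third component $M$ of $G[U]-B-B'$ that is joined to $T$ by edges of both parities, and to $S$ by paths of both parities in $G[U]-T$.*

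*Proof.* We use two observations.

(i) If a core path has a vertex $v\in T$, then its edges in $B$ and in $B'$ both precede $v$. Indeed, $p=p'$ over $s$ and $v$, so both or neither precede $v$. If neither did, $v$ would lie in $S$.

(ii) If a core circuit meets $T$, then its edges in $B$ and in $B'$ each have an end in $T$. If these edges coincide, all vertices of the circuit lie in $T$. Otherwise each of them joins the two paths left by their removal.

Take a sequence of moves from $s$ that stops on first reaching $T$, and let its last move start at $u$. That move uses an edge of $B\cup B'$, which must lie in a core. By (i), the core is a circuit. Since $u\notin T$, its edges in $B$ and $B'$ are distinct, and both join $T$ to the component $M$ containing $u$. They have different parities. Also $p\neq p'$ over $M$, so $M\ne S$.

Next, $s$ is joined to $u$ in $G[U]-T-B$. To see this, consider an earlier move along an edge of $B$. If the edge is on a core circuit, go round the other way; this avoids $T$ by (ii). If it is on a core path, reach the end of the move from $s$ along that path; this avoids $T$ by (i).

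By symmetry, $s$ is also joined to $u$ in $G[U]-T-B'$. So there are two paths from $S$ to $M$, one missing $B$ and one missing $B'$. The first is even. The second is odd, because $p=p'$ over $S$ and $p\ne p'$ over $M$. □

**Lemma 19** *Some vertex $a$ of $f$ with $p(a)=1$ has its image joined to $t$ in $G-U-B$.*

*Proof.* Let $Z$ be the set of vertices of $G-U$ that are not joined to $t$ in $G-U-B$. Let $q$ equal $p'$ over $Z$ and $p$ elsewhere. Supposing that the lemma fails, we show that $q$ is a witness for the bad set $F^+$.

By assumption, $q$ vanishes on $f$. It vanishes on $f'$, since the image of $f'\cup Y'$ avoids $Z$. By (3), every arc of $D$ in $B(q)$ therefore belongs to $F^+$.

We have $\delta(Z)\subseteq B\cup\delta(U)$, and so $B(q)\subseteq B\cup B'\cup\delta(U)$. Hence $B(q)$ has no neutral edge and, by parity, exactly one edge in each core circuit.

If a core path avoids $Z$, then $q=p$ along it. Otherwise it meets $Z$ exactly in the stretch between its edge in $\delta(U)$ and a later edge in $B$. Along its lift from $s$, the potential $q$ is first $0$, then equal to $p'$, and then $1$. So $q$ changes exactly once. □

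**Lemma 20** *There is a connected set $Y^*\ni t$ in $G-U-B$ that is joined to $S$ by an even edge, and to $T$ by paths of both parities whose interiors avoid $U\cup Y^*$.*

*Proof.* Let $\Pi$ be the path in $Q\cup X\cup f$ from $w$ to the last vertex of $f$. As $p'$ vanishes on $\Pi$, its image is a path. Only its first vertex lies over $U$.

Since we are in case (b), the dipath $P$ of Lemma 14 starts at $s$. After its first vertex in $Y$, reroute it within $D-F$. It still avoids $R$, so it uses no arc of $F^+\cup f_1\cup f_2$, and $p$ vanishes on it. We claim that $P[h,t]$ avoids $W_0$, and meets $\Pi$ at most in the last vertex of $\Pi$.

If $h\in Y$, then $P[h,t]$ lies in $\hat Y$. It avoids $W_0$ and $Q$, because there is no late anchor and $t\in Y'$. So the claim holds.

If $h\notin Y$, then $g\in\{f_1,f_2\}$ by Lemma 15. So $\Pi=Q\cup f$, and $Q-z$ avoids $A$. An $xh$-dipath followed by $P[h,t]$ passes through $c$, and $c$ is not on $P$. Hence $h$ is reachable from $c$, which gives $h\in A$. Thus $P[h,t]$ lies in $A$. It also avoids $z$, so the claim holds again.

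The arcs of $P$ before $h$ are not in $D_x$, so none of them enters $U$. The image of $P$ therefore runs inside $S$, leaves $U$ by an even edge, and never returns. Let $Y^*$ consist of its part outside $U$ together with the image of $Y'$. Resign to $B$ and contract $Y^*$.

As $p$ vanishes on $Q\cup X\cup f'$, the image of this set contains an even path from $T$ to $Y^*$ of the required kind. For an odd one, follow $\Pi$ until its image first reaches $Y^*$. If this happens before the end of $\Pi$, it happens at the mirror of a vertex of $P\cup Y'$. There $p=1$, so the path is odd.

Otherwise take $a$ as in Lemma 19. The part of $\Pi$ after $a$ is odd, while that lemma gives an even path from $a$ to $Y^*$ outside $U$. Some subpath of the latter, with only its ends on $\Pi$, therefore forms an odd circuit with $\Pi$. Rerouting the even path $\Pi$ along this subpath gives an odd path. □

*Proof of Theorem 3.* Resign to $B$, and contract spanning trees of even edges in $S,M,T,Y^*$. This gives four distinct vertices $s=v_0,v_1,v_2,v_3=t$. By Lemmas 18 and 20, there is an even edge $st$, and each pair $v_{i-1},v_i$ is joined by two paths of different parity. These paths have no $v_j$ in their interiors, and paths belonging to different pairs have disjoint interiors.

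In each pair, one path has a subpath that forms an odd circuit with the other. So the pair reduces to an odd digon between $v_{i-1}$ and $v_i$, with resigning only at interior vertices. The result is an $F_7$ minor. This contradiction proves Theorem 3, and with it Theorem 2. □
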